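# A Short Proof of the Local Convergence Theorem for Vicente's Multipliers Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

L. N. Vicente proposed a multipliers method for nonlinear programs with a state equation and with bounds on the states and controls. We give a short, self-contained proof of his main theorem: the localized penalized problem has a unique solution, which depends smoothly on the parameters and whose primal-dual error is at most a constant times the penalty parameter times the error in the multiplier estimate.

The data are assumed three times continuously differentiable, with a nonsingular state Jacobian. The reference point is nondegenerate and satisfies strict complementarity and the second-order sufficient conditions. The proof takes the active constraints as variables, which reduces the penalized problem to a strictly convex one. It covers multiplier estimates in any prescribed bounded set, provided the penalty parameter is small enough.

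**Keywords.** Nonlinear programming, state constraints, multipliers method, augmented Lagrangian, local convergence, change of variables.

**AMS subject classifications.** 49M37, 90C30, 90C31

## 1 Introduction

This paper concerns a multipliers method for the nonlinear program

$$
\begin{aligned}\text{minimize}\quad & f(y,u)\\ \text{subject to}\quad & c(y,u)=0,\\ &(y,u)\ge 0.\end{aligned}\tag{1}
$$

The vector $x=(y,u)\in\mathbb R^n$ consists of states $y\in\mathbb R^{n_y}$ and controls $u\in\mathbb R^{n_u}$. There are as many equations as states, and the partial Jacobian $c_y$ is nonsingular, as is typical of discretized optimal control problems.

Multipliers methods originate with Hestenes [10] and Powell [13], and their classical theory is collected in Bertsekas [3]. Conn, Gould, and Toint [4] treat simple bounds by leaving them in the subproblems. Vicente [15] does the same, but follows Fletcher [8] in replacing the multipliers of the equations by a function of $x$. His iteration acts on an estimate $z_y$ of the multipliers of the state bounds (see [1] for general nonlinear programs). His main result, [15, Theorem 5.1], applies near a nondegenerate, strictly complementary point satisfying the second-order sufficient conditions. It says that the subproblem with small penalty parameter $\mu$ has a unique solution there, differentiable in $(z_y,\mu)$, with primal-dual error of order $\mu\|z_y-z_y^*\|$.

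The proof in [15], the only one known to us, adapts that of [3, Proposition 2.4]. It rewrites the primal-dual system with two auxiliary parameters and shows that a $4\times4$ block Jacobian is nonsingular, separately for $\mu=0$ and $\mu>0$. It then applies an implicit function theorem along a compact set and integrates the derivatives of the implicit function. Minimality is checked by perturbing the full Hessian of the penalty function, with the help of a separate exactness theorem.

Later analyses of the classical augmented Lagrangian [7, 9] need fewer assumptions, but they rest on error bounds for the optimality system and do not give differentiability of the subproblem solutions. The recent local analysis of Fletcher's function in [5] concerns equality constraints and uses a neighborhood that depends on the penalty parameter.

Our proof takes $v=c(x)$ and the active components $a$ of $x$ as variables, together with tangential variables $t$. The penalty term becomes $\|v\|^2/(2\mu)$, which is convex and does not involve $a$. On a neighborhood independent of $\mu$, the penalty function is then increasing in $a$ and, for small $\mu$, strictly convex in $(v,t)$. This gives uniqueness, and two scalar inequalities give the error bounds. The Hessian of the penalty function in $x$ and the primal-dual Jacobian are never formed. Beyond elementary calculus and convexity, we use only the ordinary inverse and implicit function theorems.

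The ingredients are classical. Active constraints serve as local coordinates in Jongen, Jonker, and Twilt [11]; see also Robinson [14] and Mascarenhas [12]. That the penalty convexifies the problem in the constraint values is the idea behind the primal functional [3, Section 2.2]. The completion of the square in our proof is the familiar Finsler–Debreu argument [6]. Arbitrary bounded sets of multiplier estimates were treated for the classical method in [2]. Our contribution is to combine these ideas into a direct proof of Vicente's theorem.

Section 2 defines the penalty function, and Section 3 computes the few derivatives that we need in the new variables. The method, the theorem, and its proof are in Section 4, followed by conclusions in Section 5. The Appendix checks that our statement contains the one in [15].

## 2 The penalty function

The following assumptions on the data hold in all sections.

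**Assumptions 2.1** *The set $\Omega\subset\mathbb R^n$ is open, $f:\Omega\to\mathbb R$ and $c:\Omega\to\mathbb R^{n_y}$ are of class $C^3$, and $c_y(x)$ is invertible for every $x\in\Omega$.*

Let $\ell(x,\lambda)=f(x)+c(x)^\top\lambda$. For $z_y\in\mathbb R^{n_y}$, the equation $\nabla_y\ell(x,\lambda)=z_y$ has the unique solution

$$
\lambda(x,z_y)=-c_y(x)^{-\top}\big(\nabla_yf(x)-z_y\big),\tag{2}
$$

which is a $C^2$ function of $(x,z_y)$. For $\mu>0$, the penalty function of [15] is

$$
P(x;z_y,\mu)=\ell\big(x,\lambda(x,z_y)\big)+\frac1{2\mu}\|c(x)\|^2,\tag{3}
$$

and the penalized problem is

$$
\text{minimize}\quad P(x;z_y,\mu)\qquad\text{subject to}\quad x\ge0.\tag{4}
$$

Differentiating the identity $\nabla_y\ell(x,\lambda(x,z_y))=z_y$ with respect to $y$ shows that the Jacobian of $\lambda$ in $y$ is $-c_y^{-\top}\nabla^2_{yy}\ell$. Therefore

$$
\nabla_yP(x;z_y,\mu)=z_y-\nabla^2_{yy}\ell\big(x,\lambda(x,z_y)\big)\,c_y(x)^{-1}c(x)+\frac1\mu\,c_y(x)^\top c(x).\tag{5}
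$$

All norms are Euclidean or induced by the Euclidean norm. A prime denotes a Jacobian, and $A\succeq B$ means that $A-B$ is positive semidefinite. The ball $B(x^*;\epsilon)$ may be taken open or closed.

## 3 Derivatives of the penalty function in new variables

Fix a feasible point $x^*\in\Omega$ of (1), and put

$$
\mathcal N=\{i:\ x_i^*=0\},\qquad T=\{d\in\mathbb R^n:\ c'(x^*)d=0,\ d_{\mathcal N}=0\}.
$$

**Assumptions 3.1** *There are multipliers $\lambda^*$ and $z^*=(z_y^*,z_u^*)$ for which the following hold.*

*(a) Stationarity and strict complementarity: $\nabla_x\ell(x^*,\lambda^*)=z^*$, with $z_i^*>0$ for $i\in\mathcal N$ and $z_i^*=0$ for $i\notin\mathcal N$.*

*(b) Nondegeneracy: the Jacobian of $x\mapsto(c(x),x_{\mathcal N})$ has full row rank at $x^*$.*

*(c) Second-order sufficiency: $d^\top\nabla^2_{xx}\ell(x^*,\lambda^*)d>0$ for all nonzero $d\in T$.*

By (a), $\lambda^*=\lambda(x^*,z_y^*)$. Let the columns of $W$ be an orthonormal basis of $T$, and define new variables $\xi=(v,t,a)=\theta(x)$ by

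$$
v=c(x),\qquad t=W^\top(x-x^*),\qquad a=x_{\mathcal N}.\tag{6}
$$

If $T=\{0\}$ or $\mathcal N=\emptyset$, the corresponding block is omitted throughout.

By (b), $\theta$ has exactly $n$ components. The kernel of $\theta'(x^*)$ is $T\cap T^\perp=\{0\}$. By the inverse function theorem, $\theta$ maps an open neighborhood $U\subset\Omega$ of $x^*$ onto an open neighborhood of $\theta(x^*)=0$, with a $C^3$ inverse $\chi$. We shrink $U$ so that $x_i>0$ on $U$ for all $i\notin\mathcal N$. For points of $U$, the constraint $x\ge0$ is then equivalent to $a\ge0$.

**Lemma 3.1** *Under Assumptions 2.1 and 3.1,*

$$
P(\chi(\xi);z_y,\mu)=\phi(\xi;z_y)+\frac1{2\mu}\|v\|^2,\tag{7}
$$

*where $\phi$ is of class $C^2$ on $\theta(U)\times\mathbb R^{n_y}$ and does not depend on $\mu$. For every $z_y$,*

$$
\begin{aligned}
\nabla_v\phi(0;z_y)&=c_y(x^*)^{-\top}(z_y-z_y^*),&\qquad \nabla_t\phi(0;z_y)&=0,\\
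\nabla_a\phi(0;z_y)&=z^*_{\mathcal N},& \nabla^2_{tt}\phi(0;z_y)&=W^\top\nabla^2_{xx}\ell(x^*,\lambda^*)W.
\end{aligned}\tag{8}
$$

**Proof:** Let $g(x)=\ell(x,\lambda^*)-x^\top z^*$, so that $\nabla g(x^*)=0$. Since $x^\top z^*=a^\top z_{\mathcal N}^*$, equation (7) holds with

$$
\phi(\xi;z_y)=g(\chi(\xi))+a^\top z^*_{\mathcal N}+v^\top\big(\lambda(\chi(\xi),z_y)-\lambda^*\big).
$$

The gradients of the three terms at $\xi=0$ are $0$, $(0,0,z^*_{\mathcal N})$, and $(\lambda(x^*,z_y)-\lambda^*,0,0)$. Together with (2), this gives the first derivatives in (8).

The last two terms vanish when $v=0$ and $a=0$, so they do not contribute to $\nabla^2_{tt}\phi(0;z_y)$. Because $\nabla g(x^*)=0$, the Hessian of the first term at $0$ is $\chi'(0)^\top\nabla^2_{xx}\ell(x^*,\lambda^*)\chi'(0)$. Finally, $\theta'(x^*)Wt=(0,t,0)$ for all $t$, so the block of columns of $\chi'(0)$ corresponding to $t$ is $W$. $\square$

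## 4 The multipliers method

Vicente's method takes the multipliers of the state bounds in (4) as its next estimate.

**Algorithm 4.1 (Multipliers method of [15])**

1. Select an estimate $z_y^0$.
2. For $k=0,1,2,\dots$

   2.1 Select $\mu_k>0$ and compute a local solution $x^k$ of (4) with parameters $(z_y^k,\mu_k)$.

   2.2 Set $z_y^{k+1}=\nabla_yP(x^k;z_y^k,\mu_k)$, using (5).

The main result describes one iteration.

**Theorem 4.1** *Suppose that Assumptions 2.1 and 3.1 are satisfied, and let $\delta>0$ be arbitrary. There are $\bar\mu\in(0,1)$, $\epsilon>0$, and $\kappa>0$, depending on $\delta$, with the following properties. The matrix*

$$
-\nabla^2_{yy}\ell(x^*,\lambda^*)+\frac1{\bar\mu}\,c_y(x^*)^\top c_y(x^*)\tag{9}
$$

*is positive definite. The problem*

$$
\text{minimize}\quad P(x;z_y,\mu)\qquad\text{subject to}\quad x\ge0,\quad x\in B(x^*;\epsilon)\tag{10}
$$

*has exactly one solution $\tilde x=\tilde x(z_y,\mu)$ for each pair in*

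$$
D^*=\{(z_y,\mu):\ \|z_y-z_y^*\|<\delta,\ \ 0<\mu\le\bar\mu\}.\tag{11}
$$

*This solution and its multipliers $\tilde z=(\tilde z_y,\tilde z_u)$ for the bounds $x\ge0$ are continuously differentiable on $D^*$, where they satisfy*

$$
\|\tilde x-x^*\|\le\kappa\mu\|z_y-z_y^*\|,\qquad\|\tilde z-z^*\|\le\kappa\mu\|z_y-z_y^*\|,\tag{12}
$$

$$
\tilde z_y=z_y-\nabla^2_{yy}\ell\big(\tilde x,\lambda(\tilde x,z_y)\big)\,c_y(\tilde x)^{-1}c(\tilde x)+\frac1\mu\,c_y(\tilde x)^\top c(\tilde x).\tag{13}
$$

**Proof:** We first fix the constants. By (8), $\nabla_a\phi(0;z_y)$ is a positive vector and $\nabla^2_{tt}\phi(0;z_y)$ is a positive definite matrix, and neither depends on $z_y$. By uniform continuity on compact sets, there are $r>0$ and $K\ge\max\{1,\|c_y(x^*)^{-1}\|\}$ such that the compact convex set

$$
Q=\{(v,t,a):\ \|v\|\le r,\ \ \|t\|\le r,\ \ 0\le a_i\le r\ \text{ for all } i\}
$$

lies in $\theta(U)$ and

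$$
\nabla_a\phi>0,\qquad\nabla^2_{tt}\phi\succeq K^{-1}I,\qquad\|\nabla^2_{\xi\xi}\phi\|\le K,\qquad\|\chi'\|\le K\tag{14}
$$

whenever $\xi\in Q$ and $\|z_y-z_y^*\|\le\delta$. Choose $\epsilon>0$ so that $B(x^*;\epsilon)\subset U$ and $\|\theta\|\le r$ on this ball. The feasible set of (10) is then contained in $\chi(Q)$. Put

$$
M=K+K^3,\qquad\kappa=2KM,\qquad\hat\mu=\frac1{2M}\min\Big\{1,\ \frac r\delta,\ \frac\epsilon{K\delta}\Big\}.\tag{15}
$$

Since $c_y(x^*)^\top c_y(x^*)$ is positive definite, so is (9) for a small enough $\bar\mu\in(0,\hat\mu)$.

Now let $(z_y,\mu)$ belong to the open set $D\supset D^*$ defined by $\|z_y-z_y^*\|<\delta$ and $0<\mu<\hat\mu$. Write $h=z_y-z_y^*$, and let $\psi(\xi)$ denote the function (7). We suppress the argument $z_y$ of $\phi$.

*Step 1: $\psi$ has a unique minimizer on $Q$.* A minimizer exists by compactness. Since $\nabla_a\psi=\nabla_a\phi>0$ on $Q$, every minimizer has $a=0$. By (14), the second derivative of $\psi$ at any point of $Q$, in a direction $(p,q,0)\ne0$, is at least

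$$
\Big(\frac1\mu-K\Big)\|p\|^2-2K\|p\|\|q\|+\frac1K\|q\|^2=\Big(\frac1\mu-M\Big)\|p\|^2+\frac1K\big(\|q\|-K^2\|p\|\big)^2>0.
$$

Thus $\psi$ is strictly convex on the face $a=0$ of $Q$, and the minimizer $\tilde\xi=(\tilde v,\tilde t,0)$ is unique.

*Step 2: the error bound.* Moving $\tilde t$ alone, or $\tilde v$ alone, toward zero keeps the point in $Q$. Hence $\tilde t^\top\nabla_t\psi(\tilde\xi)\le0$ and $\tilde v^\top\nabla_v\psi(\tilde\xi)\le0$. Writing $\nabla\phi(\tilde\xi)=\nabla\phi(0)+\int_0^1\nabla^2\phi(\tau\tilde\xi)\tilde\xi\,d\tau$ and using (8) and (14), we obtain

$$
\begin{aligned}
0&\ \ge\ \tilde t^\top\nabla_t\psi(\tilde\xi)\ \ge\ K^{-1}\|\tilde t\|^2-K\|\tilde t\|\|\tilde v\|,\\
0&\ \ge\ \tilde v^\top\nabla_v\psi(\tilde\xi)\ \ge\ \mu^{-1}\|\tilde v\|^2-K\|\tilde v\|\big(\|h\|+\|\tilde\xi\|\big).
\end{aligned}
$$

So $\|\tilde t\|\le K^2\|\tilde v\|$ and $\|\tilde v\|\le K\mu(\|h\|+\|\tilde\xi\|)$, which together give $\|\tilde\xi\|\le M\mu(\|h\|+\|\tilde\xi\|)$. By (15), $M\mu<1/2$ and

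$$
\|\tilde\xi\|\le2M\mu\|h\|<\min\{r,\ \epsilon/K\}.\tag{16}
$$

Set $\tilde x=\chi(\tilde\xi)$. Then $\tilde x\ge0$ and $\|\tilde x-x^*\|\le K\|\tilde\xi\|<\epsilon$, and (16) gives the first bound in (12). The point $\tilde x$ is feasible for (10) and is the unique minimizer of $P$ on the larger set $\chi(Q)$. It is therefore the unique solution of (10).

*Step 3: differentiability.* By (16), the restrictions on $v$ and $t$ in $Q$ are inactive at $\tilde\xi$, so

$$
\nabla_v\psi(\tilde v,\tilde t,0)=0,\qquad\nabla_t\psi(\tilde v,\tilde t,0)=0.\tag{17}
$$

This system is $C^1$ in $(\tilde v,\tilde t,z_y,\mu)$, and its Jacobian in $(\tilde v,\tilde t)$ is positive definite by Step 1. The implicit function theorem gives a $C^1$ branch of solutions for nearby parameters. These solutions stay in the face $a=0$ of $Q$ and, by convexity, minimize $\psi$ there, so they coincide with $\tilde\xi$. Hence $\tilde\xi$ and $\tilde x$ are $C^1$ on $D$.

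*Step 4: the multipliers.* The ball constraint is inactive at $\tilde x$, so the multipliers are $\tilde z=\nabla_xP(\tilde x;z_y,\mu)$. They are $C^1$ on $D$, and (5) gives (13). Applying the chain rule to $P=\psi\circ\theta$ and using (17) and $a=x_{\mathcal N}$, we find that $\tilde z_{\mathcal N}=\nabla_a\phi(\tilde\xi)$ and that the other components of $\tilde z$ are zero. By (8), (14), and (16),

$$
\|\tilde z-z^*\|=\|\nabla_a\phi(\tilde\xi)-\nabla_a\phi(0)\|\le K\|\tilde\xi\|\le\kappa\mu\|h\|.\qquad\square
$$

Convergence of the method follows as in [15, Corollary 5.1].

**Corollary 4.1** *In the setting of Theorem 4.1, let $\|z_y^0-z_y^*\|<\delta$ and $0<\mu_k\le\min\{\bar\mu,1/(2\kappa)\}$ for all $k$. Suppose that Step 2.1 of Algorithm 4.1 returns the solution of (10). Then $(z_y^k,\mu_k)\in D^*$ for all $k$, $x^k\to x^*$, and $\tilde z(z_y^k,\mu_k)\to z^*$. The sequence $\{z_y^k\}$ converges q-linearly to $z_y^*$, and q-superlinearly if $\mu_k\to0$.*

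**Proof:** By (12) and induction,

$$
\|z_y^{k+1}-z_y^*\|\le\kappa\mu_k\|z_y^k-z_y^*\|\le\tfrac12\|z_y^k-z_y^*\|.
$$

The remaining limits follow from (12). $\square$

A small example shows why the change of variables helps and why $z_y$ is kept bounded. Take

$$
f(y,u)=\tfrac12(u-1)^2,\qquad c(y,u)=u(y-1),\qquad\Omega=\{(y,u)\in\mathbb R^2:\ u>0\}.
$$

Our assumptions hold at $x^*=(1,1)$ with $\lambda^*=0$ and $z^*=0$, and

$$
P=\tfrac12(u-1)^2+z_y(y-1)+\frac{u^2(y-1)^2}{2\mu}.
$$

The determinant of $\nabla^2_{xx}P$ is $u^2\big(\mu-3(y-1)^2\big)/\mu^2$. In the original variables, therefore, there is no ball about $x^*$ on which $P$ is convex for all small $\mu$.

Next, every stationary point of $P$ satisfies $u^3(1-u)=\mu z_y^2$, so there is none for $z_y=\mu^{-1/2}$. For this $z_y$ and small $\mu$, the bound (12) would make $\tilde x$ an interior minimizer, which is impossible. Thus (11) cannot in general be enlarged to the region $\|z_y-z_y^*\|<\delta/\mu$ available for the classical method [3, Proposition 2.4].

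## 5 Conclusions and future work

In the variables (6), the penalty parameter appears in a single convex quadratic term. The same four bounds (14) then yield the active set, uniqueness, differentiability, and the primal and dual error estimates.

Apart from (13), the argument needs only that $\lambda(x,z_y)$ be of class $C^2$ with $\lambda(x^*,z_y^*)=\lambda^*$. One replaces $\|c_y(x^*)^{-1}\|$ by a Lipschitz constant of $\lambda(x^*,\cdot)$ on the ball $\|z_y-z_y^*\|\le\delta$. The choice $\lambda(x,z_y)=\lambda^*+z_y-z_y^*$ gives the corresponding result for the classical augmented Lagrangian with bounds kept in the subproblem.

Nondegeneracy provides the new variables, and strict complementarity provides the monotonicity in $a$. We have not addressed the question, raised in [15], of what remains true without these assumptions.

## 6 Appendix

We verify that Theorem 4.1 contains [15, Theorem 5.1], where $z^*$ is written $\bar z^*$.

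Assumptions 2.1 and parts (a) and (b) of Assumptions 3.1 are hypotheses of that theorem. Under strict complementarity, its second-order condition reads

$$
\Delta u^\top w^\top\nabla^2_{xx}\ell(x^*,\lambda^*)\,w\,\Delta u>0,\qquad w=\begin{pmatrix}-c_y(x^*)^{-1}c_u(x^*)\\ I\end{pmatrix},
$$

for every nonzero $\Delta u$ with $(\Delta u)_i=0$ whenever $u_i^*=0$. Each nonzero $d\in T$ equals $w\Delta u$ for such a $\Delta u$, so this condition implies (c).

As for the conclusions, the set $D^*$ is defined in [15] with $\min\{\delta,\delta/\mu\}$ in place of $\delta$. This is the same set as (11), because $\bar\mu<1$. The four estimates (18)–(21) of [15] follow from (12) by taking the $y$ and $u$ blocks, with $\kappa_1=\kappa_2=\kappa_3=\kappa_4=\kappa$. Formula (22) of [15] is (13). The assertions about positive definiteness, unique solvability, and differentiability are the same in both statements.

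## References

[1] C. P. Avelino and L. N. Vicente, *Updating the multipliers associated with inequality constraints in an augmented Lagrangian multiplier method*, J. Optim. Theory Appl., 119 (2003), pp. 215–233.

[2] D. P. Bertsekas, *On penalty and multiplier methods for constrained minimization*, SIAM J. Control Optim., 14 (1976), pp. 216–235.

[3] ——, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

[4] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds*, SIAM J. Numer. Anal., 28 (1991), pp. 545–572.

[5] F. E. Curtis, L. Guo, and D. P. Robinson, *A local-linearly convergent algorithm for nonconvex equality-constrained optimization*, arXiv:2608.12665, 2026.

[6] G. Debreu, *Definite and semidefinite quadratic forms*, Econometrica, 20 (1952), pp. 295–300.

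[7] D. Fernández and M. V. Solodov, *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM J. Optim., 22 (2012), pp. 384–407.

[8] R. Fletcher, *A class of methods for nonlinear programming with termination and convergence properties*, in Integer and Nonlinear Programming, J. Abadie, ed., North-Holland, Amsterdam, 1970.

[9] N. T. V. Hang and M. E. Sarabi, *Local convergence analysis of augmented Lagrangian methods for piecewise linear-quadratic composite optimization problems*, arXiv:2010.11379, 2020.

[10] M. R. Hestenes, *Multiplier and gradient methods*, J. Optim. Theory Appl., 4 (1969), pp. 303–320.

[11] H. Th. Jongen, P. Jonker, and F. Twilt, *Nonlinear Optimization in Finite Dimensions*, Kluwer, Dordrecht, 2000.

[12] W. F. Mascarenhas, *A simple canonical form for nonlinear programming problems and its use*, arXiv:1803.11304, 2018.

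[13] M. J. D. Powell, *A method for nonlinear constraints in minimization problems*, in Optimization, R. Fletcher, ed., Academic Press, New York, 1969, pp. 283–298.

[14] S. M. Robinson, *Local structure of feasible sets in nonlinear programming, Part II: Nondegeneracy*, Collaborative Paper CP-83-52, IIASA, Laxenburg, 1983.

[15] L. N. Vicente, *Local analysis of a new multipliers method*, European J. Oper. Res., 143 (2002), pp. 432–451.
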